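# Minimax Kalman Filtering from Approximate Models without a Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a Kalman Filter (KF) can be designed from estimates of $(A,C,K)$ that are accurate to $\epsilon$, when the closed loop matrix $A-KC$ may have eigenvalues on or near the unit circle. Existing guarantees for the Certainty Equivalent (CE) and robust filters require $\epsilon$ to be small relative to the stability margin. We remove this requirement and prove matching lower bounds. Let $r$ be the size of the largest Jordan block of $A-KC$ on the circle. With two or more outputs, the minimax error has order $\epsilon^{1/(2r)}$, and a suitably tuned robust filter attains it. With one output, a pole placement rule achieves $O(\epsilon^{1/4})$ for every system, while the robust filter can remain at $\epsilon^{1/(2r)}$ under every tuning. In that case the minimax error is not even monotone in the margin. Finally, for an arbitrary uncertainty set, the squared minimax error equals the largest Bhattacharyya rate between two of its models, up to constant factors and an additive $\epsilon^2$. A static gain always attains this bound.

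## 1 Introduction

Predicting a time series from its past is a basic task in control, signal processing and econometrics. For a linear system in innovation form,
$$x_{k+1}=Ax_k+Ke_k,\qquad y_k=Cx_k+e_k,\tag{1}$$
the optimal predictor is the Kalman Filter, whose closed loop matrix is $F=A-KC$. When the parameters are unknown, one often identifies them first and designs a filter second. Tsiamis, Matni and Pappas (2020), henceforth TMP, analyzed two such designs: the CE filter, and a robust filter based on System Level Synthesis (SLS). Both turn a parameter error $\epsilon$ into a prediction error $O(\epsilon)$, provided that $\epsilon$ is small compared with the stability margin of $F$.

The robust filter is meant for nearly marginal closed loops, yet this hypothesis fails once the uncertainty reaches the unit circle. That happens when the output spectrum is nearly singular at some frequency. For instance, differencing a signal $r$ times, or passing it through a digital Butterworth filter of order $r$, creates an $r$-fold zero on the circle. We ask what error can be guaranteed in this regime, and whether the robust filter achieves it. The answer depends on a fact that neither design uses to narrow the uncertainty: the true $F$ has no eigenvalues outside the unit disc.

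Our contributions are the following: i) we tune the robust filter from $\epsilon$ alone, bound its error with no margin condition, and show that it is rate optimal for multi-output systems; ii) for single-output systems we find a different minimax rate, attain it with an explicit filter, and show that no tuning of the robust filter attains it in general; and iii) we determine the minimax error over an arbitrary uncertainty set, and show that dynamic gains cannot improve its order, up to an additive $\epsilon$.

**Related work.** The closest work is TMP, whose filter class and error criterion we adopt. Their bounds, like those of Mania et al. (2019) for certainty equivalent control, are upper bounds under a small-error condition. The SLS parameterization of filters is due to Wang et al. (2015). Robust filters for prescribed uncertainty descriptions appear in El Ghaoui and Calafiore (2001), Sayed (2001), Levy and Nikoukhah (2013) and Kargin et al. (2024). Bauer (2025) proves consistency of subspace identification in the presence of simple spectral zeros. To our knowledge, none of these works determines the minimax error as a function of $\epsilon$ and the margin.

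Several of our tools are classical. Hosoya (1978) and Franke (1985) connect minimax prediction with Szegő's entropy integral. Designing a filter for an average of models is the cautious Wiener filtering of Sternad and Ahlén (1993). Al Makdah et al. (2019) solve a related trade-off between accuracy and sensitivity by a Riccati equation. That a multiple boundary root splits only like $\sqrt\epsilon$ under stable perturbations goes back to Levantovskii (1980) and Burke and Overton (1992). We also use the barycentric spanners of Awerbuch and Kleinberg (2008). Our reduction to pairs of models is in the spirit of Donoho and Liu (1991).

**Paper structure.** Sec. 2 states the problems. Secs. 3, 4 and 5 treat the robust filter, single-output systems and general uncertainty sets. Sec. 6 gives examples and Sec. 7 concludes. Proofs are in the Appendix.

**Notation.** We write $R_A=(zI-A)^{-1}$, and $\int$ denotes the average over $|z|=1$. A transfer matrix is *stable* if it is real rational, proper, and has no poles in $|z|\ge1$. Its $\mathcal H_2$ and $\mathcal H_\infty$ norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\rho$ is the spectral radius.

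## 2 Problem Formulation

A *model* is a real triple $\theta=(A,C,K)$ with $n$ states and $m$ outputs. The distance between two models is the largest of the three spectral norm differences. We take $e_k$ to be i.i.d. standard Gaussian, since a covariance bounded above and below changes the errors only by constant factors. Put
$$X=R_AK,\qquad H=I+CX,$$
so that $x=Xe$ and $y=He$. Primes, hats and indices on $\theta$ carry over to $F$, $X$ and $H$. A model is *admissible* if $\rho(A)<1$ and $\rho(F)\le1$.

**Assumption 1.** For some $B\ge2$, the true model $\theta$ satisfies $\|A\|,\|C\|,\|K\|\le B$ and $\rho(A)\le1-1/B$. Its $n$-step observability matrix has smallest singular value at least $1/B$. Finally, $\rho(F)\le1$.

Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(n,m,B)$, and $0<\epsilon\le\epsilon_0(n,m,B)$. In particular, nothing depends on $1-\rho(F)$. Marginal models are limits of the strictly stable models $(tA,C,tK)$ as $t\uparrow1$, so our minimax lower bounds persist if the worst case is taken only over models with $\rho(F)<1$.

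A *filter* is a stable strictly proper $M$, producing $\tilde x=My$. Its steady-state root mean square distance from the Kalman state is
$$J(M,\theta)=\|X-MH\|_2 .\tag{2}$$
The designer receives $\epsilon$ and an *estimate* $\hat\theta$, which is any model within $\epsilon$ of $\theta$, admissible or not. A filter is *static* if it has the form $R_{\hat A-L\hat C}L$. Let $\Theta_\epsilon(\hat\theta)$ be the set of admissible models within $\epsilon$ of $\hat\theta$. For nonempty $\Theta\subseteq\Theta_\epsilon(\hat\theta)$, define
$$V(\Theta)=\inf_M\sup_{\theta'\in\Theta}J(M,\theta'),\qquad V_\epsilon(\hat\theta)=V(\Theta_\epsilon(\hat\theta)).\tag{3}$$
The supremum of $V_\epsilon(\hat\theta)$ over all estimates lies between $V_\epsilon(\theta)$ and $V_{2\epsilon}(\theta)$. Thus $V_\epsilon(\theta)$ measures the difficulty of filter synthesis for the system $\theta$.

**Problem 1 (Optimal filtering from an $\epsilon$-accurate model).** Determine the order of $V_\epsilon(\theta)$, and design a filter that attains it from any estimate.

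**Problem 2 (General uncertainty).** Determine the order of $V(\Theta)$ for an arbitrary set $\Theta$.

## 3 Estimation Guarantees for the Robust Filter

The system responses of a filter are $\Phi_w=(I-M\hat C)R_{\hat A}$ and $\Phi_v=-M$. Since $\hat A$ is stable, these are exactly the stable strictly proper solutions of the SLS constraint $\Phi_w(zI-\hat A)-\Phi_v\hat C=I$. Our filters are therefore the dynamic-gain filters of TMP. With $\Phi=[\Phi_w\ \ \Phi_v]$, their robust filter solves
$$\min_M\ \|\Phi_w\hat K+\Phi_v\|_2\quad\text{subject to}\quad\|\Phi\|_2\le\mathcal C.\tag{4}$$

For $\Omega\succeq0$, let $\mathrm{KF}(\Omega)$ be the filter that minimizes $\|\Phi\,\Omega^{1/2}\|_2$. This is the Kalman filter for $(\hat A,\hat C)$ with joint process and sensor noise covariance $\Omega$. For $\Omega\succ0$ it exists, is unique, and is static (Kailath et al., 2000). Define
$$M_s=\mathrm{KF}(\Omega_s),\qquad \Omega_s=(1-s)\begin{bmatrix}\hat K\\ I\end{bmatrix}\begin{bmatrix}\hat K\\ I\end{bmatrix}^*+sI,\qquad 0\le s\le1 .$$
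Here $M_0$ is defined only when the minimum is attained. The CE filter, when it exists, is $M_0$.

**Lemma 1 (The robust filter inflates the noise).** Every solution of (4) equals $M_s$ for some $s\in[0,1]$. Conversely, each $M_s$ with $0<s<1$ solves (4) for some $\mathcal C$.

Thus (4) can be solved by Riccati equations, without truncating the responses. Its performance is governed by
$$\mathcal E_\epsilon(\theta)=\int\log\left(1+\epsilon^2\|R_F\|_F^2\right).\tag{5}$$

**Theorem 1 (Robust filtering without a margin).**

(a) For every estimate, the robust filter with $s=\epsilon^2$ satisfies
$$\sup_{\theta'\in\Theta_\epsilon(\hat\theta)}J(M_{\epsilon^2},\theta')^2\lesssim\mathcal E_\epsilon(\theta)\lesssim\epsilon^{1/n}.$$

(b) If $\|H(z)\|\ge1/B$ for all $|z|=1$, then $V_\epsilon(\theta)^2\asymp\mathcal E_\epsilon(\theta)$.

(c) If $m\ge2$, then $V_\epsilon(\theta)^2\asymp\mathcal E_\epsilon(\theta)$ with no condition on $H$, where the constants and $\epsilon_0$ may now depend on $\theta$.

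When $\rho(F)<1$ we have $\mathcal E_\epsilon\le\epsilon^2\|R_F\|_2^2$. Part (a) therefore recovers the order of the bound in Sec. 4 of TMP. It does not need their condition that $\epsilon\|R_F\|_\infty$ be small, and its tuning does not involve the unknown $\|R_F\|_2$.

For $m\ge2$, the condition in (b) only prevents the entire spectral density matrix from nearly vanishing at one frequency. For $m=1$ it amounts to a stability margin. We show next that it cannot be dropped in that case.

## 4 Estimation Guarantees for Single-Output Systems

Let $m=1$. Let $\lambda_j$ be the distinct eigenvalues of $F$, with multiplicities $r_j$ and margins $\eta_j=1-|\lambda_j|$. A typical perturbation of size $\epsilon$ scatters an $r$-fold eigenvalue to distance $\epsilon^{1/r}$. If the eigenvalue is on the unit circle and $r\ge3$, no admissible model within $O(\epsilon)$ is scattered that far. Such scatter in $\hat F$ must be estimation error, and the following *merging filter* removes it. The constant $c_1=c_1(n,B)$ is sufficiently large.

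1. Group the eigenvalues of $\hat F$ by linking those less than $1/(2B)$ apart.
2. For a group of size $r$ and mean $\hat\lambda$, put $\hat\eta=1-|\hat\lambda|$. If $\hat\eta\ge(c_1\epsilon)^{1/r}$, keep the group. Otherwise replace it by $r$ copies of
$$\mu=\left(1-|\hat\eta|-\epsilon^{1/\min(r,2)}\right)\hat\lambda/|\hat\lambda| .$$
3. Use the static gain $L$ that gives $\hat A-L\hat C$ the resulting eigenvalues.

**Theorem 2 (Optimal single-output filtering).** Let $m=1$, and suppose that the distinct eigenvalues of $F$ are at least $1/B$ apart. Then
$$V_\epsilon(\theta)^2\asymp\mathcal S_\epsilon(\theta):=\sum_j\min\left\{\frac{\epsilon^2}{\eta_j^{2r_j-1}},\ \ \eta_j+\epsilon^{1/\min(r_j,2)}\right\},\tag{6}$$
where the first entry is $+\infty$ if $\eta_j=0$. For every estimate, the merging filter satisfies $J(M,\theta')^2\lesssim\mathcal S_\epsilon(\theta)$ for all $\theta'\in\Theta_\epsilon(\hat\theta)$.

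Every system meets the separation condition for some $B$. The next result shows that the robust filter can miss the rate (6) at the true system, even if $\mathcal C$ is chosen with hindsight.

**Proposition 1 (Suboptimality of CE and robust filtering).** There is $c_2=c_2(n,B)>0$ with the following property. Let $m=1$, let $\lambda$ be an $r$-fold eigenvalue of $F$ with $1-|\lambda|\le c_2\epsilon^{1/r}$, and put $\zeta=\lambda/|\lambda|$. Suppose that $|\hat H(\zeta)-H(\zeta)|\ge\epsilon/(2B)$, as holds for $\hat\theta=(A,C,(1+\epsilon/B)K)$. Then
$$J(M_s,\theta)^2\gtrsim\epsilon^{1/r}\qquad\text{for every }s\in[0,1]\text{ for which }M_s\text{ exists}.$$

Together, Theorems 1 and 2 give the exponent in Problem 1 for every system.

**Corollary 1 (Minimax exponents).** Fix an observable admissible $\theta$. Let $r$ be the size of the largest Jordan block of $F$ on the unit circle, with $r=0$ if there is none. As $\epsilon\to0$, with constants depending on $\theta$,
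$$V_\epsilon(\theta)\asymp\begin{cases}\epsilon,& r=0,\\ \epsilon^{1/2},& r=1,\\ \epsilon^{1/4},& r\ge2,\ m=1,\\ \epsilon^{1/(2r)},& r\ge2,\ m\ge2.\end{cases}$$

## 5 Minimax Filtering over General Uncertainty Sets

TMP suggest using more information about the uncertainty than a norm bound provides. To measure what such information is worth, define for admissible models
$$\beta(\theta,\theta')=\int\log\det\frac{HH^*+H'H'^*}{2}.\tag{7}$$
By Szegő's limit theorem, $\beta/2$ is the Bhattacharyya rate of the two stationary output processes. It measures how quickly observations tell them apart.

**Theorem 3 (Pairs of models and static gains suffice).** For every nonempty $\Theta\subseteq\Theta_\epsilon(\hat\theta)$,
$$V(\Theta)^2+\epsilon^2\ \asymp\ \sup_{\theta',\theta''\in\Theta}\beta(\theta',\theta'')+\epsilon^2 .$$
Moreover, there is a static filter $M=\mathrm{KF}(\Omega)$, with $\Omega$ built from at most $nm+1$ models of $\Theta$, such that $\sup_{\theta'\in\Theta}J(M,\theta')\lesssim V(\Theta)+\epsilon$.

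The theorem needs no convexity of $\Theta$, no eigenvalue separation, and no lower bound on $H$. It says that nearby models can share a good filter exactly when their outputs are pairwise hard to distinguish. This also explains the slow rates of Corollary 1. Near the unit circle, a norm ball contains models that data would separate quickly. Those rates are the cost of summarizing the identification step by $(\hat\theta,\epsilon)$. They are not lower bounds for methods that keep the trajectory.

## 6 Examples

Let $A$ be the $n\times n$ upper shift matrix and $C=[1\ 0\ \cdots\ 0]$, so that $H=1+\sum_iK_iz^{-i}$.

**A smaller margin can make filtering easier.** Take $n\ge3$ and $H=(1-(1-\eta)z^{-1})^n$, which has $\rho(F)=1-\eta$. Theorem 2 gives the first row of the table. For the second row, append an output consisting of independent white noise. Then $\|H\|\ge1$, so Theorem 1(b) applies.

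| Order of $V_\epsilon^2$ | $\eta\ge\epsilon^{1/n}$ | $\sqrt\epsilon\le\eta\le\epsilon^{1/n}$ | $\eta\le\sqrt\epsilon$ |
|---|---|---|---|
| One output | $\epsilon^2\eta^{1-2n}$ | $\eta$ | $\sqrt\epsilon$ |
| Two outputs | $\epsilon^2\eta^{1-2n}$ | $\epsilon^{1/n}$ | $\epsilon^{1/n}$ |

With one output, the hardest systems are strictly stable, with $\eta\asymp\epsilon^{1/n}$. They show that the uniform bound $\epsilon^{1/n}$ in Theorem 1 is sharp. Below that margin the minimax error decreases, while the robust filter stays at squared error $\epsilon^{1/n}$ on the estimates of Proposition 1.

**Certainty equivalence can be inconsistent.** Take $n=2$, $K=(-2,1)^*$ and $\hat K=(-2+2t,1-t)^*$, with $A$ and $C$ known and $0<t<1$. The closed loop polynomials are $b=(z-1)^2$ and $\hat b=b+t(2z-1)$. The roots of $\hat b$ have modulus $\sqrt{1-t}$, so the CE gain is $\hat K$. Since $|2z-1|\ge1$ on the circle, the variance formula for a second order autoregression gives
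$$J(M_0,\theta)^2\ge\|b/\hat b-1\|_2^2\ge t^2\|1/\hat b\|_2^2=\frac{2-t}{4-3t}\ge\frac12 .$$
The CE error does not vanish as $t\to0$, whereas the robust and merging filters have error $O(t^{1/4})$.

## 7 Conclusions & Future Work

We determined the minimax error of Kalman filter synthesis from an approximate model, without assuming a closed loop margin. Knowing that the true filter is stable does not change the exponent when there are several outputs. With one output it improves the exponent from $1/(2r)$ to $1/4$ when $r\ge3$.

Our constants may grow exponentially with $n$, and the filter of Theorem 3 requires a nonconvex search over $\Theta$. Two natural next steps are an efficient version of that filter and an explicit form of (6) that is uniform as distinct eigenvalues collide.

## Appendix A Preliminaries

Call a model *nearby* if it is within $2\epsilon$ of the true one. For small $\epsilon_0$, nearby models satisfy Assumption 1 with $2B$ in place of $B$, except possibly for $\rho(F)\le1$. By Cramer's rule and the resolvent identity, any two of them satisfy
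$$\|R_A\|_\infty\lesssim1,\qquad\|X-X'\|_\infty+\|H-H'\|_\infty\lesssim\epsilon.\tag{8}$$
We use the standard identities
$$H^{-1}=I-CR_FK,\quad XH^{-1}=R_FK,\quad R_F=R_A-XH^{-1}CR_A,\quad\det H=\frac{\det(zI-F)}{\det(zI-A)}.\tag{9}$$
They give $\|R_F\|\asymp\|H^{-1}\|\gtrsim1$ on the circle. They also give $\int\log|\det H|=0$ for admissible models. If $W=I-\bar CM$ for some matrix $\bar C$, then
$$WH-I=\bar C(X-MH)+(C-\bar C)X.\tag{10}$$

We freely use that $\log(1+x)$ is subadditive for $x\ge0$, and that $\log(1+cx)\le c\log(1+x)$ for $c\ge1$. Let $|\lambda|=1-\eta\le1$. On the circle, $|z-\lambda|\asymp\eta+|\omega|$, where $\omega$ is the angle between $z$ and $\lambda$. Treating $t\le\eta^r$ and $t\ge\eta^r$ separately, we get for $1\le r\le n$ and $0<t\le1$
$$\int|z-\lambda|^{-2r}\asymp\eta^{1-2r},\qquad\int\log\left(1+\frac{t^2}{|z-\lambda|^{2r}}\right)\asymp\min\{t^2\eta^{1-2r},\,t^{1/r}\}.\tag{11}$$
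If $\lambda_1,\dots,\lambda_n$ list the eigenvalues of $F$, Cramer's rule gives $\|R_F\|\lesssim\prod_i|z-\lambda_i|^{-1}\le\sum_i|z-\lambda_i|^{-n}$. Hence every nearby admissible model satisfies
$$t^2\lesssim\mathcal E_t\lesssim t^{1/n}.\tag{12}$$
For nearby $\theta,\theta'$ with $\theta$ admissible, define
$$D(\theta,\theta')=\int\log\left(1+\|H^{-1}H'-I\|_F^2\right).$$
By (8) and (12), $D(\theta,\theta')\lesssim\mathcal E_\epsilon(\theta)\lesssim1$.

**Lemma 2 (Szegő's inequality).** Let $W$ be stable with $W(\infty)=I$, and let $f\succeq0$ be a bounded rational function on the circle. Then
$$\int\log\det f\le\int\operatorname{tr}(WfW^*)-m.\tag{13}$$
Consequently, for admissible $\theta$ and stable $P$,
$$\int\log\left(1+\|H^{-1}P\|_F^2\right)\le\|WH-I\|_2^2+\|WP\|_2^2.\tag{14}$$

*Proof.* Jensen's formula gives $\int\log|\det W|\ge0$. Now apply $\log\det Y\le\operatorname{tr}Y-m$ to $Y=WfW^*$ to get (13). For (14), take $f=HH^*+PP^*$. Use $\int\log|\det H|=0$, the inequality $\det(I+EE^*)\ge1+\|E\|_F^2$, and $\|WH\|_2^2-m=\|WH-I\|_2^2$. ∎

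**Lemma 3 (Comparison filter).** Let $\theta_0,\dots,\theta_d$ be nearby admissible models with $d\le nm$, and let $0<\nu\le1$. There is a filter $M$ with
$$\sum_{i=0}^dJ(M,\theta_i)^2+\nu^2\|M\|_2^2\lesssim\epsilon^2+\mathcal E_\nu(\theta_0)+\sum_{i=1}^dD(\theta_0,\theta_i).$$

*Proof.* Put $E_i=H_0^{-1}H_i-I$ and
$$g=\nu^2\|R_{F_0}\|_F^2+\sum_i\|E_i\|_F^2,\qquad\ell=\int\log(1+g).$$
Then $\ell\le\mathcal E_\nu(\theta_0)+\sum_iD(\theta_0,\theta_i)\lesssim1$. Spectral factorization of the bounded rational function $1/(1+g)$, with Jensen's formula, gives a stable scalar $u$ such that $u(\infty)=1$ and $|u|^2(1+g)=e^\ell$. Since $u$ has mean $1$,
$$\|u-1\|_2^2+\int|u|^2g=e^\ell-1\lesssim\ell.\tag{15}$$
Let $M=uR_{F_0}K_0$. It is strictly proper, has no poles in $|z|>1$, and is bounded on the circle, so it is a filter. By (9),
$$X_i-MH_i=(X_i-X_0)+(1-u)X_0-uX_0E_i .$$
The claim follows from (8) and (15). ∎

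**Lemma 4 (Moving the uncertainty into the gain).** For each model $\theta$ within $\epsilon$ of $\hat\theta$, there is a model $\theta^\sharp=(\hat A,\hat C,K^\sharp)$ such that $J(M,\theta^\sharp)+\epsilon\asymp J(M,\theta)+\epsilon$ for all filters $M$.

*Proof.* By the pigeonhole principle, some circle $\Gamma$ centered at $0$, with radius in $[1-\frac1{3B},1-\frac1{4B}]$, has distance $\gtrsim1$ from every eigenvalue of $F$. It encloses the spectrum of $\hat A$, and both $R_F$ and $R_{\hat A}$ are $O(1)$ on it.

Let $\Pi$ be the spectral projector of $F$ for the eigenvalues outside $\Gamma$. The formulas
$$I-\Pi=\frac1{2\pi i}\oint_\Gamma R_F(w)\,dw,\qquad R_F(z)(I-\Pi)=\frac1{2\pi i}\oint_\Gamma\frac{R_F(w)}{z-w}\,dw$$
show that $\Pi$ is $O(1)$ and that $R_F(I-\Pi)$ is $O(1)$ on the unit circle. Define the real matrices
$$\Delta=(A-\hat A)-K(C-\hat C),\qquad Y=\frac1{2\pi i}\oint_\Gamma R_F(w)\,\Pi\Delta\,R_{\hat A}(w)\,dw .$$
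Both are $O(\epsilon)$. Since $R_F\Pi$ is analytic inside $\Gamma$, we have $Y\hat A-FY=\Pi\Delta$. Put $T=I+Y$ and $K^\sharp=T^{-1}K$. As $\hat A-F=K\hat C-\Delta$,
$$K\hat C=(zI-F)T-T(zI-\hat A)+(I-\Pi)\Delta .$$
Multiplying on the right by $X^\sharp$ gives $KH^\sharp=[(zI-F)T+(I-\Pi)\Delta]X^\sharp$. Hence, by (9),
$$U:=H^{-1}H^\sharp=I+\left[\hat C-CT-CR_F(I-\Pi)\Delta\right]X^\sharp=I+O(\epsilon)$$
uniformly on the unit circle. Finally, $X^\sharp-MH^\sharp=(X-MH)U+(X^\sharp-XU)$, and the last term is $O(\epsilon)$. ∎

## Appendix B Proofs

### Proof of Lemma 1

Let $f(M)=\|\Phi_w\hat K+\Phi_v\|_2^2$ and $g(M)=\|\Phi\|_2^2$. Both are strictly convex in $M$, the first because $\hat H$ is invertible almost everywhere. Also $\|\Phi\,\Omega_s^{1/2}\|_2^2=(1-s)f+sg$.

Let $M^\circ$ solve (4). The convex set $\{(p,q):p\ge f(M),\ q\ge g(M)\text{ for some }M\}$ does not meet the quadrant $\{p<f(M^\circ),\ q<g(M^\circ)\}$. A separating line gives $s\in[0,1]$ such that $M^\circ$ minimizes $(1-s)f+sg$. For the converse, take $\mathcal C^2=g(M_s)$. ∎

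### Proof of Theorem 1

Put $Q(M)=J(M,\theta)+\epsilon(1+\|M\|_2)$.

**Step a: upper bound.** By (8), $|J(M,\theta')-J(M,\theta)|\lesssim\epsilon(1+\|M\|_2)$ for nearby $\theta'$. The first Markov parameter of $\Phi_w$ is $I$, so $\|\Phi\|_2\asymp1+\|M\|_2$. The objective minimized by $M_{\epsilon^2}$ is therefore
$$(1-\epsilon^2)J(M,\hat\theta)^2+\epsilon^2\|\Phi\|_2^2\asymp Q(M)^2 .$$
It follows that $J(M_{\epsilon^2},\theta')\lesssim Q(M_{\epsilon^2})\lesssim\inf_MQ(M)$. Lemma 3 with $d=0$ and $\nu=\epsilon$, together with (12), proves (a). Taking $\hat\theta=\theta$ gives the upper bounds in (b) and (c).

**Step b: lower bound in (b).** Fix a filter $M$, and let $v$ be its worst error over $\Theta_\epsilon(\theta)$. Applying (14) with $W=I-CM$ and $P=\epsilon I$ gives
$$\mathcal E_\epsilon(\theta)\lesssim Q(M)^2.\tag{16}$$
Put $\Psi=(I-MC)R_A$. Since $X-MH=\Psi K-M$ and $\|\Psi\|_2\ge1$,
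$$Q(M)\lesssim v+\epsilon\|\Psi\|_2.\tag{17}$$

Let $Z$ range over the $n\times m$ matrices with one entry $1$ and the others $0$, and let $t=\epsilon/B$. The model $\theta'=(A+tZC,\,C,\,K+tZ)$ has closed loop matrix $F$, so it lies in $\Theta_\epsilon(\theta)$. Also $X'-X=tR_AZH'$. The errors of $M$ under $\theta'$ and $\theta$ thus differ by $t\Psi ZH'$. As $H'=H+O(\epsilon)$,
$$\epsilon\|\Psi ZH\|_2\lesssim v+\epsilon^2\|\Psi\|_2.\tag{18}$$
Pointwise, $\sum_Z\|\Psi ZH\|_F^2=\|\Psi\|_F^2\|H\|_F^2\ge\|\Psi\|_F^2/B^2$. Summing (18) gives $\epsilon\|\Psi\|_2\lesssim v$ for small $\epsilon$. With (16) and (17), this proves (b).

**Step c: lower bound in (c).** Constants may now depend on $\theta$. If $H$ vanishes nowhere on the circle, apply (b) with a larger $B$. Otherwise let $\lambda$ be any of the finitely many points of the circle with $H(\lambda)=0$.

Then $(\lambda I-F)X(\lambda)=KH(\lambda)=0$ and $CX(\lambda)=-I$. Conversely, $Fw=\lambda w$ implies $w=-X(\lambda)Cw$. So the range of $X(\lambda)$ is the eigenspace of $F$ at $\lambda$, and it has dimension $m\ge2$. In particular, $F$ has at least two Jordan chains at $\lambda$.

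Fix a Jordan basis that is closed under conjugation and real at real eigenvalues. For each chain at $\lambda$, choose the eigenvector $w$ of a different chain at $\lambda$. Let $G_0$ send $w$ to the last vector of the given chain, and send all other basis vectors to $0$. Put $G=G_0$ if $\lambda$ is real, and $G=G_0+\overline{G_0}$ otherwise.

The real matrix $F+tG$ is block triangular with the same eigenvalues as $F$. Hence $(A+tG,C,K)\in\Theta_\epsilon(\theta)$ for $t=\epsilon/\|G\|$. For this model $X'-X=tR_AGX'$, so as before
$$\epsilon\|\Psi GX\|_2\lesssim v+\epsilon^2\|\Psi\|_2.\tag{19}$$
Moreover, $\Psi(zI-F)=I+(X-MH)C$, so
$$\|\Psi(zI-F)\|_2\lesssim1+v.\tag{20}$$

Form the block row consisting of $zI-F$, all the $ZH$, and all the $GX$. It has full row rank at every point of the circle. Where $H\ne0$, the blocks $ZH$ suffice. Where $H(\lambda)=0$, the ranges of the blocks $GX(\lambda)$ contain the last vectors of all chains at $\lambda$, and these span a complement of the range of $\lambda I-F$.

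By compactness, the smallest singular value of this block row is bounded below. Thus (18)–(20) give $\epsilon\|\Psi\|_2\lesssim v+\epsilon$, and hence $\mathcal E_\epsilon\lesssim v^2+\epsilon^2$. Finally, $\|R_F\|\ge|z-\lambda|^{-1}$ and (11) give $\mathcal E_\epsilon\gtrsim\epsilon$, which absorbs the $\epsilon^2$ term. ∎

### Proof of Theorem 2

Let $a$ and $b$ be the characteristic polynomials of $A$ and $F$, so that $H=b/a$. We have $b=a+C\operatorname{adj}(zI-A)K$. The coefficient vector of $b-a$ is obtained by applying to $K$ the observability matrix and then a bounded unit triangular matrix. For fixed nearby $(A,C)$, the map $K\mapsto b$ is therefore an affine bijection onto the real monic polynomials of degree $n$. It and its inverse have Lipschitz constant $O(1)$.

Write $b_j=(z-\lambda_j)^{r_j}$, $k_j=\min(r_j,2)$ and $\gamma_j=\eta_j+\epsilon^{1/k_j}$. We drop the index from $\lambda,r,\eta,k,\gamma$ when $j$ is fixed.

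**Step a: location of the roots.** Let $\theta'$ be nearby, so that $b'-b$ has $O(\epsilon)$ coefficients. On the circle $|w-\lambda|=1/(5B)$ we have $|b|\gtrsim1$. By Rouché's theorem, $b'$ has exactly $r$ roots $\lambda+\delta_1,\dots,\lambda+\delta_r$ inside it. Let $b_j'$ be the corresponding monic factor. For $\theta'=\hat\theta$, these factors give exactly the groups formed by the merging filter.

Integrating $(w-\lambda)^l$ against the logarithmic derivative of $b'/b$ around this circle yields
$$\sum_i\delta_i^l=O(\epsilon),\qquad1\le l\le r.\tag{21}$$
By Newton's identities, $b_j'-b_j$ has $O(\epsilon)$ coefficients. Also $\hat\lambda=\lambda+O(\epsilon)$ and $\hat\eta=\eta+O(\epsilon)$.

We claim that if $\theta'$ is admissible, then
$$|\delta_i|\lesssim\gamma.\tag{22}$$
For $r=1$ this follows from (21). For $r\ge2$, rotate the plane so that $\lambda\ge0$. Admissibility gives $\operatorname{Re}\delta_i\le\eta$. The real parts sum to $O(\epsilon)$, so $|\operatorname{Re}\delta_i|\lesssim\eta+\epsilon$. The case $l=2$ of (21) then gives
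$$\sum_i(\operatorname{Im}\delta_i)^2=\sum_i(\operatorname{Re}\delta_i)^2+O(\epsilon)\lesssim\eta^2+\epsilon,$$
which proves (22).

**Step b: upper bound.** Let $q=\prod_jq_j$ be the polynomial placed by the merging filter. It is real because the rule commutes with conjugation. Fix $\theta'\in\Theta_\epsilon(\hat\theta)$.

Suppose that group $j$ is kept, so $q_j=\hat b_j$. For large $c_1$ we have $\eta\ge\hat\eta/2$, and hence $|b_j|\ge\eta^r\ge2^{-r}c_1\epsilon\ge2|q_j-b_j|$ on the unit circle. By Rouché's theorem, the roots of $q_j$ lie in the open disc. Furthermore,
$$|b_j'/q_j-1|\lesssim\epsilon|z-\lambda|^{-r}\lesssim1,\qquad\|b_j'/q_j-1\|_2^2\lesssim\epsilon^2\eta^{1-2r}\lesssim\eta\le\gamma .$$

Suppose that group $j$ is merged, so $q_j=(z-\mu)^r$. Then $\eta\lesssim\epsilon^{1/r}$, $1-|\mu|\asymp\gamma$ and $|\mu-\lambda|\lesssim\gamma$. By (22), the roots of $b_j'$ are within $O(\gamma)$ of $\mu$. Hence
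$$|b_j'/q_j-1|\lesssim\gamma/|z-\mu|\lesssim1,\qquad\|b_j'/q_j-1\|_2^2\lesssim\gamma\lesssim\epsilon^{1/r}\lesssim\epsilon^2\eta^{1-2r}.$$

In both cases $\|b_j'/q_j-1\|_2^2$ is at most a constant times the $j$-th term of (6). All factors are $O(1)$ on the circle, so $\|b'/q-1\|_2^2\lesssim\mathcal S_\epsilon$.

By the Lipschitz property above, $\|L-K'\|\lesssim\epsilon+\|b'/q-1\|_2$. By (9), the filter is $M=R_{\hat A}L\,\hat a/q$, so
$$X'-MH'=X'-R_{\hat A}L\cdot\frac{\hat a}{a'}\cdot\frac{b'}{q}.$$
Since $\hat a/a'=1+O(\epsilon)$ on the circle, this has $\mathcal H_2$ norm $\lesssim\epsilon+\|b'/q-1\|_2$. As $\mathcal S_\epsilon\ge\epsilon^2$, the upper bound follows.

**Step c: lower bound.** Fix a filter $M$ with worst error $v$ over $\Theta_\epsilon(\theta)$. We vary only $K$.

The admissible gains form a connected set, as one sees by shrinking the roots of $b$ towards $0$. This set has diameter $\gtrsim1$, since it contains the gains for $z^n$ and $z^n-1$. It therefore contains some $K'$ with $\|K'-K\|=\epsilon$. The first Markov parameters of the two errors differ by $K'-K$, so $v\ge\epsilon/2$.

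Now replace $b_j$ by a monic polynomial $p$ of degree $r$ with roots in the closed disc, taking $p$ real if $\lambda$ is real. If $\lambda$ is not real, also replace the conjugate factor by the conjugate polynomial. Suppose that $p-b_j$ has $O(c\epsilon)$ coefficients, where $c=c(n,B)$ is small. The resulting model then lies in $\Theta_\epsilon(\theta)$. Applying (14) with $W=1-CM$ and $P=H'-H$ gives
$$\int\log(1+|b'/b-1|^2)\lesssim v^2 .$$

Put $E=p/b_j-1$. If $\lambda$ is real, then $E=b'/b-1$. Otherwise $|\operatorname{Im}\lambda|\ge1/(2B)$. On the half circle on the side of $\lambda$, the conjugate factor of $b'/b$ is $1+O(\epsilon)$, and on the other half $E=O(\epsilon)$. In all cases $|E|\lesssim|b'/b-1|+\epsilon$, so
$$\int\log(1+|E|^2)\lesssim v^2.\tag{23}$$

If $\eta\ge\epsilon^{1/k}$, take $p=b_j+t$ with $t=\min\{c\epsilon,\eta^r\}$. Its roots are within $\eta$ of $\lambda$. By (11) and (23), $v^2\gtrsim\min\{\epsilon^2\eta^{1-2r},\eta\}$.

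If $\eta<\epsilon^{1/k}$, take $p=z-(1-c\epsilon)\lambda$ when $r=1$. When $r\ge2$, take
$$p=(z-\lambda)^{r-2}(z-\lambda e^{i\phi})(z-\lambda e^{-i\phi}),\qquad2-2\cos\phi=c\epsilon .$$
In both cases $|E|=c\epsilon|\lambda|\,|z-\lambda|^{-k}$ on the circle, so (11) and (23) give $v^2\gtrsim\epsilon^{1/k}$.

Thus $v^2$ dominates every term of (6), up to a constant. ∎

### Proof of Proposition 1

Under the noise covariance $\Omega_s$, the output has spectral density
$$f_s=(1-s)|\hat H|^2+s\left(1+\|\hat CR_{\hat A}\|^2\right),\qquad\min\{|\hat H|^2,1\}\le f_s\lesssim1 .$$
Put $W=1-\hat CM_s$. By optimality of $M_s$, the residual $Wy$ is orthogonal to past outputs under this noise model. It is therefore white, with variance at most that of $y$. This gives $|W|^2f_s\le\int f_s\lesssim1$.

Consider the arc $|z-\zeta|\le c_2\epsilon^{1/r}$, with $c_2\le1$. On it, $|H|\lesssim|z-\lambda|^r\lesssim c_2\epsilon$. The derivative of $\hat H-H$ is $O(\epsilon)$ on the circle. For small $c_2$ it follows that $|\hat H|\ge\epsilon/(4B)$ on the arc, and so $|WH|\lesssim c_2$ there. None of these implied constants depends on $c_2$. Fix $c_2$ so that $|WH|\le1/2$ on the arc. By (10),
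$$\epsilon^{1/r}\lesssim\|WH-1\|_2^2\lesssim J(M_s,\theta)^2+\epsilon^2,$$
and the last term is absorbed for small $\epsilon$. For the particular estimate in the statement, $\hat H-H=(\epsilon/B)(H-1)$ and $|H(\zeta)|\le1/2$, so the hypothesis holds. ∎

### Proof of Corollary 1

Choose $B$ large for the given $\theta$. If $r=0$, then $H$ is invertible on the circle and $\mathcal E_\epsilon\asymp\epsilon^2$, so Theorem 1(b) applies.

If $r\ge1$ and $m\ge2$, the Jordan form gives $\|R_F\|\asymp\sum_\lambda|z-\lambda|^{-r_\lambda}$ on the circle. The sum runs over the eigenvalues of modulus one, and $r_\lambda$ is the largest block size at $\lambda$. Then $\mathcal E_\epsilon\asymp\epsilon^{1/r}$ by (11), and Theorem 1(c) applies.

If $m=1$, observability of $(F,C)$ implies that each eigenvalue has a single Jordan block. The result then follows from (6). ∎

### Proof of Theorem 3

In Steps a and b, let $\theta,\theta'$ be any two models in $\Theta$, and put $f=(HH^*+H'H'^*)/2$.

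**Step a: lower bound.** For a filter $M$, apply (13) with $W=I-\hat CM$, and then (10):
$$\beta(\theta,\theta')\le\tfrac12\|WH-I\|_2^2+\tfrac12\|WH'-I\|_2^2\lesssim J(M,\theta)^2+J(M,\theta')^2+\epsilon^2 .$$
Hence $\sup\beta\lesssim V(\Theta)^2+\epsilon^2$.

**Step b: $D\lesssim\beta$.** Let $\delta>0$. Matrix spectral factorization gives a stable $W$ with stable inverse and $W(\infty)=I$, such that $W(f+\delta I)W^*$ is a constant matrix $\Sigma$. Then $\log\det\Sigma=\int\log\det(f+\delta I)$. Since $WH$ and $WH'$ have mean $I$, integrating the factorization gives $\Sigma\succeq I$ and
$$\|WH-I\|_2^2+\|WH'-I\|_2^2\le2\operatorname{tr}(\Sigma-I)\le2(\det\Sigma-1).$$
By (14) with $P=H'-H$, we get $D(\theta,\theta')\le6(\det\Sigma-1)$. Letting $\delta\downarrow0$ yields $D\le6(e^\beta-1)$. In particular $\beta\ge0$. Also $\beta\lesssim1$, because $f$ is $O(1)$. Therefore $D\lesssim\beta$.

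**Step c: the static filter.** Assign to each model of $\Theta$ the gain from Lemma 4, and fix $\theta_0\in\Theta$. The differences $K^\sharp-K_0^\sharp$ form a bounded set whose span has dimension $d\le nm$. Choose $\theta_1,\dots,\theta_d\in\Theta$ whose differences span a parallelepiped with at least half the supremal volume.

By Cramer's rule, every difference is a linear combination of these $d$ differences, with coefficients of modulus at most $2$. The error $\Phi_wK^\sharp+\Phi_v$ is affine in $K^\sharp$. Hence, for every filter $M$ and every $\theta\in\Theta$,
$$J(M,\theta^\sharp)^2\lesssim\sum_{i=0}^dJ(M,\theta_i^\sharp)^2.\tag{24}$$
Let $\nu=\epsilon^{2n}$ and
$$\Omega=\sum_{i=0}^d\begin{bmatrix}K_i^\sharp\\ I\end{bmatrix}\begin{bmatrix}K_i^\sharp\\ I\end{bmatrix}^*+\nu^2I\succ0 .$$
The static filter $\mathrm{KF}(\Omega)$ minimizes $\sum_iJ(M,\theta_i^\sharp)^2+\nu^2\|\Phi\|_2^2$. Evaluate this cost at the filter of Lemma 3. By Lemma 4, Step b, and the bound $\mathcal E_\nu\lesssim\epsilon^2$ from (12), the minimum is $\lesssim\epsilon^2+\sup\beta$. Now (24), Lemma 4 and Step a give
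$$V(\Theta)^2\le\sup_{\theta\in\Theta}J(\mathrm{KF}(\Omega),\theta)^2\lesssim\epsilon^2+\sup\beta\lesssim\epsilon^2+V(\Theta)^2,$$
which proves both claims. ∎
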